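# HARDEST ONE-DIMENSIONAL SUBPROBLEMS IN GAUSSIAN MODELS WITH UNKNOWN COVARIANCE

Claude

*Autonomous unpublished manuscript*

> We estimate an affine functional from $n\ge2$ normal observations in $\mathbf R^d$ whose mean and covariance range together over an arbitrary convex set. The covariances are positive definite, but no bounds are placed on their eigenvalues. Let $\Omega(n)$ be the difficulty of the hardest one-dimensional subproblem, computed from the modulus of continuity by the formula of Donoho and Liu.
>
> (1) If the covariances are block diagonal with blocks of size at most $b$, the minimax mean squared error lies between $(4/5-o(1))\Omega(n)$ and $(1+o(1))\Omega(n)$ as $n/b\to\infty$. This holds uniformly in the class, the functional and the number of blocks. The two quantities agree within a universal factor once $n\ge202b$. (2) Without block structure, the largest possible ratio of the minimax risk to $\Omega(n)$ has exact order $1+d/n$. (3) For estimators affine in the sample mean and covariance, the largest ratio has order $d$, even for diagonal covariances. With infinitely many coordinates, such estimators can miss the rate of convergence.
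>
> Two tools give (1). The first is a dimension-free inequality for a minimax kernel computed from estimated variances. The second reduces the class by a bounded number of convex constraints learned from the data.

*AMS subject classifications.* Primary 62C20; secondary 62G20, 62H12.

*Key words and phrases.* Modulus of continuity, minimax risk, convex parameter set, covariance matrix, heteroscedasticity, estimated weights, Wishart distribution.

**1. Introduction.** Suppose that $X_1,\dots,X_n$, $n\ge2$, are independent $N(\mu(\theta),\Sigma(\theta))$ vectors in $\mathbf R^d$, and that a real number $T(\theta)$ is to be estimated. Throughout, $\theta$ ranges over a convex set $\mathbf F$, the maps $T,\mu,\Sigma$ are affine, and every $\Sigma(\theta)$ is positive definite. The minimax risk is
$$R(n)=\inf_{\hat T}\sup_{\theta\in\mathbf F}E_\theta(\hat T-T(\theta))^2.$$
We write $R_A(n)$ when $\hat T$ must be affine in the sample mean and sample covariance.

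When $\Sigma$ is known, this is a white noise model. Donoho and Liu (1991) showed that its minimax risk is then determined, within a factor $5/4$, by the hardest line segment in $\mathbf F$. They carried this conclusion to three density problems, and proposed the Hellinger modulus of continuity as a counterpart of Fisher information. Their transfer replaces the actual noise by the largest noise level in the class, and then checks that nothing has been lost. We ask how far the geometry determines the risk when the noise is a high-dimensional unknown, so that no such replacement is available.

For $\theta_0,\theta_1\in\mathbf F$, let $\Delta T,\Delta\mu,\Delta\Sigma$ be the differences of the three maps, and let $\bar\Sigma$ be the covariance at the midpoint. Put
$$D^2(\theta_0,\theta_1)=\tfrac14\Delta\mu'\bar\Sigma^{-1}\Delta\mu+\tfrac18\operatorname{tr}\{(\bar\Sigma^{-1}\Delta\Sigma)^2\},$$
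$$\omega(\varepsilon)=\sup\{|\Delta T|:D(\theta_0,\theta_1)\le\varepsilon\}.$$
By Lemma 1 below, $\omega(\varepsilon)$ is the Hellinger modulus to within a factor $1+\varepsilon^2$ when $\varepsilon\le1$. The Donoho–Liu formula for the difficulty of the hardest segment is
$$\Omega(n)=\sup_{\varepsilon>0}\frac{\omega^2(\varepsilon)}{4(1+n\varepsilon^2)}.\tag{1.1}$$

Say that the model has *block size $b$* if, in some fixed basis, all the $\Sigma(\theta)$ are block diagonal for one partition into blocks of size at most $b$. The constraints defining $\mathbf F$ may link the blocks in any way. Commuting covariances have $b=1$, and every model has block size $d$. Our first result is that
$$\left(\tfrac45-o(1)\right)\Omega(n)\le R(n)\le(1+o(1))\,\Omega(n)\qquad\text{as }n/b\to\infty.\tag{1.2}$$
The error terms do not depend on $d$, $\mathbf F$ or $T$. In particular, $d$ may be so large that many of the variances are grossly misestimated.

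This uniformity allows infinitely many blocks of bounded size, provided $\mathbf F$ is compact and the maps are continuous. If the Hellinger modulus is then $A\varepsilon^r(1+o(1))$, we have (1.2) with
$$\Omega(n)=r^r(1-r)^{1-r}\,\frac{A^2n^{-r}}4\,(1+o(1)).\tag{1.3}$$

Our second result gives the exact order of the error in the one-dimensional heuristic when there is no structure. For all $d\ge1$ and $n\ge2$,
$$\sup\frac{R(n)}{\Omega(n)}\asymp1+\frac dn,\qquad\qquad \sup\frac{R_A(n)}{\Omega(n)}\asymp d.\tag{1.4}$$
The suprema are over all problems in dimension $d$ with $0<\Omega(n)<\infty$. The second order is already attained with diagonal covariances. Thus (1.2) holds in problems where affine estimators, which prove the corresponding white noise theorem, are arbitrarily inefficient.

The letters $c,C$, and the constants implicit in $\asymp$, denote positive universal constants.

**2. The modulus and the problem with known noise.** Fix a block structure, possibly with a single block. All matrices in Sections 2 and 3 respect it. Write $f(\theta)=(\mu(\theta),\Sigma(\theta))$.

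A *kernel* is a pair $\psi=(a,A)$ of a vector and a symmetric matrix. It acts on another such pair $h=(y,Y)$ by $\langle\psi,h\rangle=a'y+\operatorname{tr}(AY)$. A positive definite $\Gamma$ defines the mutually dual norms
$$\|\psi\|_\Gamma^2=a'\Gamma a+2\operatorname{tr}(A\Gamma A\Gamma),\qquad |h|_\Gamma^2=y'\Gamma^{-1}y+\tfrac12\operatorname{tr}\{(\Gamma^{-1}Y)^2\}.$$
Both squared norms are sums over blocks, and $D=\frac12|\Delta f|_{\bar\Sigma}$. In the positive semidefinite order, for $\lambda\ge1$,
$$\Gamma\preceq\lambda\Gamma'\quad\Longrightarrow\quad\|\psi\|_\Gamma\le\lambda\|\psi\|_{\Gamma'},\qquad |h|_{\Gamma'}\le\lambda|h|_\Gamma.\tag{2.1}$$
Let $\hat f$ consist of the sample mean and the unbiased sample covariance of $n'\ge2$ observations. Then
$$E_\theta\langle\psi,\hat f\rangle=\langle\psi,f(\theta)\rangle,\qquad \operatorname{Var}_\theta\langle\psi,\hat f\rangle\le\frac{\|\psi\|^2_{\Sigma(\theta)}}{n'-1}.\tag{2.2}$$

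Shrinking a segment about its midpoint multiplies $\Delta T$ and $D$ by the same factor. Hence $\omega(s\varepsilon)\ge s\omega(\varepsilon)$ for $0<s\le1$. It follows that
$$\tfrac18\omega^2(n^{-1/2})\le\Omega(n)\le\tfrac14\omega^2(n^{-1/2}),\tag{2.3}$$
and, for every $K>0$,
$$\Omega(n)=\sup_{\theta_0,\theta_1}\frac{(\Delta T)^2}{4+n|\Delta f|^2_{\bar\Sigma}}\le(1+K^{-2})\sup_{nD^2\le K^2}\frac{(\Delta T)^2}{4(1+nD^2)}.\tag{2.4}$$

Let $H=\|\sqrt{p_0}-\sqrt{p_1}\|_2$ be the Hellinger distance for one observation, and let $\omega_H$ be the corresponding modulus.

**LEMMA 1.** *For $0<\varepsilon\le1$,*
$$\omega(\varepsilon)/(1+\varepsilon^2)\le\omega_H(\varepsilon)\le(1+\varepsilon^2)\,\omega(\varepsilon).$$

PROOF. After an affine change of coordinates, a segment becomes the family
$$\bigotimes_iN(sz_i,\,1+su_i),\quad -1\le s\le1,\qquad D^2=\sum_i\left(z_i^2+\tfrac12u_i^2\right).\tag{2.5}$$
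The affinity $\rho=1-H^2/2$ of its endpoints is $\prod_i(1-u_i^2)^{1/4}e^{-z_i^2/2}$. Therefore
$$1-2D^2\le\rho^4\le e^{-2D^2}.\tag{2.6}$$
So $H\le\varepsilon$ implies $D^2\le-2\log(1-\varepsilon^2/2)\le\varepsilon^2(1+\varepsilon^2)$. Conversely, $D^2\le\varepsilon^2/(1+2\varepsilon^2)$ implies $\rho^4\ge(1+2\varepsilon^2)^{-1}\ge(1-\varepsilon^2/2)^4$, and hence $H\le\varepsilon$. Now use $\omega(s\varepsilon)\ge s\omega(\varepsilon)$. □

The lower bounds need no block structure.

**THEOREM 2.** *Always $R(n)\ge\Omega(n)/6$. Moreover, $R(n)\ge(4/5-o(1))\Omega(n)$ as $n\to\infty$, uniformly over all problems and dimensions.*

The proof is in Appendix B. If $\Omega(n)=0$, then $T$ is constant. If $\Omega(n)=\infty$, then $R(n)=\infty$. We exclude both cases from now on.

For the upper bounds, we first hold the noise covariance fixed at $\Gamma$. Given a nonempty convex $\mathbf G\subset\mathbf F$, let $B_{\mathbf G}(\psi)$ be half the length of the interval
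$$\{T(\theta)-\langle\psi,f(\theta)\rangle:\theta\in\mathbf G\}.$$
When this length is finite, let $e_{\mathbf G}(\psi)$ be the midpoint. The estimator
$$e_{\mathbf G}(\psi)+\langle\psi,\hat f\rangle\tag{2.7}$$
has absolute bias at most $B_{\mathbf G}(\psi)$ on $\mathbf G$, and at most $2B_{\mathbf F}(\psi)$ on $\mathbf F$. The function $B_{\mathbf G}$ is convex and lower semicontinuous. Put
$$J_{\mathbf G}(\psi;\Gamma)=B_{\mathbf G}^2(\psi)+\|\psi\|_\Gamma^2/n,\qquad V_{\mathbf G}(\Gamma)=\inf_\psi J_{\mathbf G}(\psi;\Gamma).$$
Thus $V_{\mathbf G}(\Gamma)$ is the minimax affine risk of a white noise problem. Formula (2.8) below is that of Donoho and Liu (1991) and Donoho (1994). We include a short proof for this finite-dimensional setting.

**LEMMA 3.** *The infimum defining $V_{\mathbf G}(\Gamma)$ is finite and is attained at a unique kernel $\psi_{\mathbf G}(\Gamma)$. Also,*
$$V_{\mathbf G}(\Gamma)=\sup_{\theta_0,\theta_1\in\mathbf G}\frac{(\Delta T)^2}{4+n|\Delta f|^2_\Gamma},\tag{2.8}$$
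$$V_{\mathbf G}(\Sigma(\theta))\le4\Omega(n)\qquad\text{for every }\theta\in\mathbf F.\tag{2.9}$$

PROOF. Call the supremum in (2.8) $v$. Suppose first that $\Gamma=\Sigma(\theta)$. Moving $\theta_0$ and $\theta_1$ halfway toward $\theta$ halves $\Delta T$ and $\Delta f$, and makes the midpoint covariance at least $\Gamma/2$. So (2.1) and (2.4) give $v\le4\Omega(n)$. By (2.1), $v$ is then finite for every $\Gamma$.

For any $\psi$ we have $|\Delta T|\le2B_{\mathbf G}(\psi)+\|\psi\|_\Gamma|\Delta f|_\Gamma$. The Cauchy–Schwarz inequality gives $v\le J_{\mathbf G}(\psi;\Gamma)$.

Conversely, the convex set of pairs $(\Delta f,\Delta T)$ lies below the graph of the finite convex function $h\mapsto\{v(4+n|h|_\Gamma^2)\}^{1/2}$. Some affine function $\beta+\langle\psi,h\rangle$ separates them. Then $2B_{\mathbf G}(\psi)\le\beta$, and
$$(\beta+x\|\psi\|_\Gamma)^2\le v(4+nx^2)\qquad\text{for all }x\ge0.$$
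Optimizing over $x$ gives $\beta^2/4+\|\psi\|_\Gamma^2/n\le v$. Uniqueness follows from strict convexity. □

**3. Bounds for block-diagonal covariances.** Suppose the model has block size $b$. Index the blocks by $j$, and write $\Sigma$ for the true covariance. By (2.9), we would like to use the kernel $\psi_{\mathbf F}(\Sigma)$.

A *pilot* is the block-diagonal part $S$ of the sample covariance of $m+1$ observations. Its blocks are independent, and $mS_j$ is Wishart with $m$ degrees of freedom. Let $\lambda_j\ge1$ be the least number with $\Sigma_j/\lambda_j\preceq S_j\preceq\lambda_j\Sigma_j$, and put
$$\kappa=\max_jE\lambda_j^8.$$

**LEMMA 4.** *If $m\ge100b$, then $\kappa\le C$. Also, $\kappa\to1$ as $m/b\to\infty$.*

PROOF. We may take $\Sigma_j=I$, of size $b_j\le b$. With probability at least $1-2e^{-mt^2/2}$, the square roots of the eigenvalues of $S_j$ lie within $\sqrt{b/m}+t$ of 1 [Davidson and Szarek (2001), Theorem II.13]. Thus $P(\lambda_j>2)\le2e^{-m/200}$, and $\lambda_j\to1$ in probability as $m/b\to\infty$.

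Next, $\lambda_j\le\operatorname{tr}S_j+\operatorname{tr}S_j^{-1}$. The diagonal entries of these matrices have the laws of $\chi_m^2/m$ and $m/\chi^2_{m-b_j+1}$, whose sixteenth moments are bounded. So $E\lambda_j^{16}\le Cm^{16}$, and
$$E[\lambda_j^8;\lambda_j>2]\le Cm^8e^{-m/400}.$$
Both assertions follow. □

When there are many blocks, $\max_j\lambda_j$ is large. Moreover, the kernel $\psi_{\mathbf G}(S)$ favors precisely those blocks whose variance has been underestimated. The next lemma shows that the cost of this selection does not grow with the number of blocks.

**LEMMA 5.** *Let $m\ge100b$ and fix a nonempty convex $\mathbf G\subset\mathbf F$, which need not contain the true parameter. Put $\hat\psi=\psi_{\mathbf G}(S)$ and $\psi^*=\psi_{\mathbf G}(\Sigma)$. Omitting the subscript $\mathbf G$,*
$$V(\Sigma)\le EJ(\hat\psi;\Sigma)\le\kappa^2EJ(\hat\psi;S)\le\kappa^2EJ(\psi^*;S)\le\kappa^3V(\Sigma).\tag{3.1}$$

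PROOF. The first and third inequalities hold by minimality. The last follows from (2.1), since $\psi^*$ is not random. We prove the second one block at a time.

Fix $j$. Let $\psi^\circ$ be the minimizing kernel when $S_j$ is replaced by $\Sigma_j$ and the other blocks of $S$ are kept. Then $\psi^\circ$ is independent of $S_j$. Give kernels on block $j$ the inner product $(\cdot,\cdot)$ associated with $\|\cdot\|=\|\cdot\|_{\Sigma_j}$. By (2.1), $\|x\|^2_{S_j}=(x,\mathcal Sx)$ for a self-adjoint operator $\mathcal S$ with spectrum in $[\lambda^{-2},\lambda^2]$, where $\lambda=\lambda_j$.

Write $x=\hat\psi_j$ and $x^\circ=\psi^\circ_j$. The kernels $\hat\psi$ and $\psi^\circ$ minimize, respectively,
$$\Phi(\psi)+(\psi_j,\mathcal S\psi_j)\qquad\text{and}\qquad\Phi(\psi)+\|\psi_j\|^2,$$
with the same convex function $\Phi(\psi)=nB^2(\psi)+\sum_{i\ne j}\|\psi_i\|_{S_i}^2$. The optimality conditions give
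$$\Phi(\psi^\circ)-\Phi(\hat\psi)\ge2(\mathcal Sx,x-x^\circ),\qquad \Phi(\hat\psi)-\Phi(\psi^\circ)\ge-2(x^\circ,x-x^\circ).$$
Adding them yields $(\mathcal Sx-x^\circ,x-x^\circ)\le0$. Now
$$\mathcal Sx-x^\circ=(x-x^\circ)+(\mathcal S-I)x=\mathcal S(x-x^\circ)+(\mathcal S-I)x^\circ,$$
and $\mathcal S-I$ has norm at most $\lambda^2-1$. The two expressions give, in turn,
$$\|x-x^\circ\|\le(\lambda^2-1)\|x\|,\qquad\|x-x^\circ\|\le\lambda^2(\lambda^2-1)\|x^\circ\|.$$
Hence $\lambda^{-2}\|x^\circ\|\le\|x\|\le\lambda^4\|x^\circ\|$. Since $x^\circ$ and $\lambda$ are independent,
$$E\|x\|^2\le\kappa E\|x^\circ\|^2,\qquad E(x,\mathcal Sx)\ge E\lambda^{-6}\,E\|x^\circ\|^2\ge\kappa^{-1}E\|x^\circ\|^2.$$
Therefore $E\|\hat\psi_j\|_{\Sigma_j}^2\le\kappa^2E\|\hat\psi_j\|^2_{S_j}$. Sum over $j$, divide by $n$ and add the bias term. □

**THEOREM 6.** *Suppose the model has block size $b$ and $n\ge202b$. There is an estimator such that, for every $\theta\in\mathbf F$,*
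$$E_\theta(\hat T-T(\theta))^2\le C\,V_{\mathbf F}(\Sigma(\theta)).\tag{3.2}$$
*As $n/b\to\infty$, the constant may be taken to be $1+o(1)$, uniformly in the problem. In particular, $R(n)\asymp\Omega(n)\asymp\omega_H^2(n^{-1/2})$ for $n\ge202b$.*

PROOF. Compute $\psi_{\mathbf F}(S)$ from a pilot, and apply (2.7) to the remaining $n'$ observations. By (2.2) and (3.1), the risk is at most
$$\frac n{n'-1}\,\kappa^3\,V_{\mathbf F}(\Sigma(\theta)).$$
Take $m+1=\lfloor n/2\rfloor$ for the first assertion and $m=\lceil\sqrt{nb}\,\rceil$ for the second. The last assertion follows from (2.9), (2.3), Lemma 1 and Theorem 2. □

Theorem 6 still loses the factor 4 in (2.9). The reason is that the hardest segment for noise $\Sigma(\theta)$ may lie in a part of $\mathbf F$ where the actual noise is smaller. Donoho and Liu (1991, Section 6.4) encounter a mismatch of this kind for densities. Here the data can remove it.

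**THEOREM 7.** *For every $\eta>0$ there is a number $M(\eta)$ such that every model with block size $b$ and $n\ge M(\eta)b$ satisfies*
$$R(n)\le(1+\eta)\,\Omega(n).$$

The proof occupies Appendix A. Together with Theorem 2, it gives (1.2).

**COROLLARY 8.** *Suppose there are countably many independent blocks, each of size at most a fixed $b$. Let $\mathbf F$ be compact in a topology for which $T$ and all the $\mu_j,\Sigma_j$ are continuous. Define $D^2$ by summing over blocks. Then (1.2) holds as $n\to\infty$. If also $\omega_H(\varepsilon)=A\varepsilon^r(1+o(1))$, with $A>0$ and $0<r\le1$, then (1.3) holds.*

PROOF. Let $D_N$ and $\Omega_N$ refer to the first $N$ blocks. The continuous functions $(\Delta T)^2/\{4(1+nD_N^2)\}$ on the compact set $\mathbf F\times\mathbf F$ decrease with $N$. Their maxima $\Omega_N(n)$ therefore decrease to $\Omega(n)$. Apply Theorem 7 to the first $N$ blocks and let $N\to\infty$ with $n$ fixed. This gives the upper bound.

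The proofs of Lemma 1 and Theorem 2 apply unchanged to countably many coordinates. Finally, (1.3) follows from (2.4) and
$$\sup_{\nu>0}\frac{\nu^{2r}}{1+\nu^2}=r^r(1-r)^{1-r},$$
with $0^0=1$. □

**4. Bounds for arbitrary covariances.** When $d$ exceeds $n$, the pilot is singular. We regularize it with a central element of $\mathbf F$, and substitute it for only one of the two factors $\Sigma$ in $\operatorname{tr}(A\Sigma A\Sigma)$. The resulting variance bound is affine in $\theta$.

**THEOREM 9.** *For every problem in dimension $d$ and every $n\ge2$,*
$$R(n)\le C(1+d/n)\,\Omega(n),\qquad R_A(n)\le72\,d\,\Omega(n).$$

PROOF. For a dominated model and squared error, the minimax risk is the supremum of the minimax risks of finite subfamilies [the minimax theorem; Le Cam (1986), Chapter 2]. The same is true for affine estimators, since those with risk at most a given number at one parameter form a compact set. We may therefore suppose that $\mathbf F$ is a polytope.

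Choose a point of $\mathbf F$ maximizing $\log\det\Sigma(\theta)$, and change coordinates so that its covariance is $I$. Differentiating along segments from this point gives
$$\operatorname{tr}\Sigma(\theta)\le d\qquad\text{for all }\theta\in\mathbf F.\tag{4.1}$$
For positive definite $\Gamma$, let $\tilde\psi(\Gamma)$ minimize
$$\tilde J(\psi;\Gamma)=B^2_{\mathbf F}(\psi)+\frac1n\max_{\theta'\in\mathbf F}\left\{a'\Gamma a+2\operatorname{tr}(A\Gamma A\Sigma(\theta'))\right\}.$$

Let $\Sigma$ be the true covariance, and suppose that $Z,\Lambda\ge1$ satisfy
$$\Sigma\preceq Z\Gamma,\qquad\Gamma\preceq\Lambda(\Sigma+I).\tag{4.2}$$
The expression in braces is convex in $\psi$ and affine in $\theta'$, so the minimum and maximum may be interchanged. For fixed $\theta'$, the matrix $\Sigma^*=(\Sigma+I+\Sigma(\theta'))/3$ is a covariance of the model, and the expression in braces is at most $9\Lambda\|\psi\|^2_{\Sigma^*}$. Hence (2.9) gives $\min_\psi\tilde J\le36\Lambda\Omega(n)$.

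By the first inequality in (4.2), the estimator (2.7) with $\mathbf G=\mathbf F$ and kernel $\tilde\psi(\Gamma)$ has risk at most
$$\frac n{n'-1}\,36\,Z\Lambda\,\Omega(n).\tag{4.3}$$
Taking $\Gamma=dI$, $Z=1$, $\Lambda=d$ and $n'=n$ proves the affine bound. It also proves the other bound for $n=2,3$.

For $n\ge4$, take a pilot with $m+1=\lfloor n/2\rfloor$, so that $m\ge n/5$ and $n'-1\ge n/4$. Put $\Gamma=S+(d/m)I$. We may write $S=\Sigma^{1/2}N'N\Sigma^{1/2}/m$, where $N$ is an $m\times d$ standard normal matrix. Then $\Lambda=1+d/m+\|N\|_{\rm op}^2/m$ satisfies (4.2). The singular value bound used in Lemma 4 gives $E\Lambda^2\le C(1+d/m)^2$.

To bound $Z$, let $\mathcal U$ be the set of unit vectors $u$ with $u'\Sigma^{-1}u\le m/(64d)$. If $\mathcal U$ is nonempty, the inequality of Gordon (1988) states that
$$E\min_{u\in\mathcal U}|Nu|\ge E|g_m|-E\max_{u\in\mathcal U}g_d'u,$$
where $g_k$ is standard normal in $\mathbf R^k$. The first term on the right is at least $3\sqrt m/4$. By (4.1), the second is at most
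$$\sqrt{m/(64d)}\;E|\Sigma^{1/2}g_d|\le\sqrt m/8.$$
Gaussian concentration now shows that $|Nu|\ge\sqrt m/2$ throughout $\mathcal U$, except with probability $e^{-m/128}$.

On that event, take $x$ with $x'\Sigma x=1$. If $\Sigma^{1/2}x\in\mathcal U$, then $x'Sx\ge1/4$. Otherwise $(d/m)|x|^2\ge1/64$. So we may take $Z=64$. Off the event, (4.1) permits $Z=m$. Thus $EZ^2\le C$. Take expectations in (4.3) and apply the Cauchy–Schwarz inequality. □

**5. Calculations in a two-sample problem.** One example shows that both bounds in Theorem 9 have the right order. Let $d=2p$, let $\mu=0$, and let $\mathbf F_p$ consist of the covariances
$$\Sigma=\begin{pmatrix}M+(1+t)I_p&0\\0&M+(1-t)I_p\end{pmatrix},\qquad|t|\le\tfrac12,\quad M\succeq0,\quad\operatorname{tr}M\le p.\tag{5.1}$$
The functional is $T=t$.

Take two points of $\mathbf F_p$ and diagonalize the matrix $M$ of their midpoint. At least $p/2$ of its eigenvalues are at most 2. The corresponding entries of $\bar\Sigma$ are at most $7/2$. Retaining only these diagonal terms in $D^2$, and using
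$$(\Delta M_{ii}+\Delta t)^2+(\Delta M_{ii}-\Delta t)^2\ge2(\Delta t)^2,$$
we obtain
$$D^2\ge\frac{p(\Delta t)^2}{98},\qquad\Omega(n)\le\frac{25}{np}.\tag{5.2}$$

5.1. *Unrestricted nuisance.* Every segment in $\mathbf F_p$ has many directions with little noise. With too few observations, these directions cannot be found.

**THEOREM 10.** *For $\mathbf F_p$ with $p\ge200n$, we have $R(n)\ge c/n^2$. Consequently $R(n)\ge c(p/n)\Omega(n)$.*

The proof is in Appendix B. An extra coordinate with a fixed distribution covers odd $d$, and Theorem 2 covers bounded $d/n$. This proves the first relation in (1.4). Since (5.1) has block size $p$, it also shows that Theorem 6 fails when $n/b\to0$.

5.2. *Diagonal nuisance.* Let $\mathbf F_p^{\rm diag}$ be the subclass in which $M$ is diagonal. It has block size 1 and still satisfies (5.2).

**THEOREM 11.** (a) *For $\mathbf F_p^{\rm diag}$, we have $R_A(n)\ge1/(n+4)$. If $n\ge202$, then $R(n)\le C/(np)$.*

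(b) *There is a fixed problem of the kind in Corollary 8, with $b=1$, for which $R(n)=O(n^{-1})$, while every affine estimator based on finitely many coordinates has maximum risk at least $cn^{-2/3}$.*

PROOF. (a) The mean of an affine estimator with matrix $A$ has slope $s=\sum_{i\le p}(A_{ii}-A_{p+i,p+i})$ in $t$. For some $i$,
$$A_{ii}^2+A^2_{p+i,p+i}\ge s^2/(2p^2).$$
Put the entire trace $p$ of $M$ at that index. For every $t$, the variance is then at least
$$\frac2n\sum_kA_{kk}^2\Sigma_{kk}^2\ge\frac{s^2}n.$$
At one of $t=\pm1/2$, the absolute bias is at least $|1-s|/2$. Finally,
$$s^2/n+(1-s)^2/4\ge1/(n+4).$$
The bound on $R(n)$ follows from Theorem 6 and (5.2).

(b) Take the product, over $k\ge1$, of the classes $\mathbf F^{\rm diag}_{k^2}$, restricted by $|t_k|\le k^{-2}/2$. Let $T=\sum_kt_k$. By (5.2), $D^2\ge\sum_kk^2(\Delta t_k)^2/98$. Hence $|\Delta T|\le CD$, and Corollary 8 gives $R(n)=O(n^{-1})$.

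Let an affine estimator have slope $s_k$ in $t_k$. The argument for (a) bounds its maximum risk below by
$$\frac1n\sum_ks_k^2+\Big(\sum_k\frac{|1-s_k|}{2k^2}\Big)^2.$$
Put $L=\lceil n^{1/3}\rceil$. If at least half of $s_1,\dots,s_L$ are at least $1/2$, the first term is at least $L/(8n)$. Otherwise the second is at least $1/(64L^2)$. □

Part (a), together with (5.2) and Theorem 9, gives the second relation in (1.4).

**6. Discussion.**

6.1. *Relation to other work.* The one-dimensional heuristic goes back to Stein (1956). For white noise, the minimax affine risk was found by Ibragimov and Has'minskii (1984) over symmetric convex classes, and by Donoho and Liu (1991) and Donoho (1994) over general convex classes. Formula (1.1), Lemma 3 apart from (2.9), and the method of Theorem 2 come from that work. The constant $4/5$ is from Donoho, Liu and MacGibbon (1990).

Juditsky and Nemirovski (2009) obtained bounds within constant factors for a class of exponential families that includes Gaussian shifts and Poisson and discrete observations. Polyanskiy and Wu (2019) obtained such bounds for squared error, both for convex sets of distributions and for exponential families under weaker assumptions. These are the closest general results. Their upper bounds come from affine estimators. By Theorem 11, such a bound cannot hold in the present model with a constant independent of dimension. Note also that a convex set of covariances does not give a convex set of distributions.

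Sacks and Strawderman (1982) studied how much nonlinear estimators can gain in estimating a linear functional. Cai and Low (2004) exhibited large gains over nonconvex classes in white noise. Theorem 11 gives a gain in rate over a convex class. Its competitors are the quadratic estimators familiar from variance components [Rao (1971)].

Weights estimated from replicates have been studied for a common mean and for linear regression by Neyman and Scott (1948), Fuller and Rao (1978) and Carroll and Cline (1988), among others. Lemma 5 is a nonasymptotic counterpart for the minimax kernel of an arbitrary convex class.

Several ideas in the proofs are borrowed. Comparing two regularized minimizers that differ in one term is a stability argument in the manner of Bousquet and Elisseeff (2002). The bounded iteration in Appendix A resembles the energy increment method of Frieze and Kannan (1999). The center in (4.1) is the determinant maximizer of Kiefer and Wolfowitz (1960). Our use of Gordon's inequality follows restricted eigenvalue arguments such as that of Raskutti, Wainwright and Yu (2010).

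6.2. *Models with small blocks.* Independent coordinates with unknown variances have $b=1$. Thus (3.2) covers replicated nonparametric regression over any convex class, with a separate unknown variance at each design point. Independent replicates of a stationary Gaussian series on a finite cyclic group also have $b=1$, in the Fourier basis, and $k$-variate series have $b\le2k$. For these, (1.2) applies to every convex class of positive definite spectra.

6.3. *What is left open.* The number 202 has not been optimized. When there are many blocks and $n<202b$, our only upper bound is Theorem 9. In particular, we do not know whether $d/n$ can be replaced there by $b/n$. Nor do the results cover a single stretch of a time series.

## APPENDIX A

**The sharp upper bound.** We first show that a pilot estimates how the variance of the ideal kernel is distributed among the blocks. In the notation of Lemma 5, put
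$$w_j=\|\psi_j^*\|_{\Sigma_j}^2/n,\qquad\hat w_j=\|\hat\psi_j\|^2_{S_j}/n,\qquad\Xi=\sum_j|\hat w_j-w_j|+\sum_jw_j(\lambda_j-1).$$

**LEMMA A.1.** *If $m\ge100b$ and $\kappa\le2$, then $E\Xi\le15\sqrt{\kappa-1}\;V_{\mathbf G}(\Sigma)$.*

PROOF. Write $v=V_{\mathbf G}(\Sigma)$, so that $\sum_jw_j\le v$. Strong convexity at the minimizer gives
$$\|\hat\psi-\psi^*\|_S^2/n\le J(\psi^*;S)-J(\hat\psi;S).$$
By (3.1), the right side has expectation at most $(\kappa-\kappa^{-2})v\le3(\kappa-1)v$. Also,
$$|\hat w_j^{1/2}-w_j^{1/2}|\le n^{-1/2}\|\hat\psi_j-\psi_j^*\|_{S_j}+(\lambda_j-1)w_j^{1/2}.$$
Both $E(\lambda_j-1)$ and $E(\lambda_j-1)^2$ are at most $\kappa-1$. Hence $Q=\sum_j(\hat w_j^{1/2}-w_j^{1/2})^2$ satisfies $EQ\le8(\kappa-1)v$. Since $\sum_j|\hat w_j-w_j|\le Q+2\sqrt{vQ}$, we obtain
$$E\Xi\le\left\{9(\kappa-1)+6\sqrt{\kappa-1}\right\}v.\qquad\square$$

For positive definite matrices of the same size, define
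$$\phi(\Gamma\mid S)=1-\min\{1,\lambda_{\min}(S^{-1}\Gamma)\}.$$
This is the least $x\in[0,1]$ with $\Gamma\succeq(1-x)S$. It is convex in $\Gamma$. Replacing $S_j$ by $\Sigma_j$ changes the smallest eigenvalue by a factor of at most $\lambda_j$, so
$$|\phi(\Gamma\mid S_j)-\phi(\Gamma\mid\Sigma_j)|\le\lambda_j-1.\tag{A.1}$$

PROOF OF THEOREM 7. Scale $T$ so that $\Omega(n)=1$. Fix $0<\eta<1/2$ and put
$$K=\lceil40/\eta^3\rceil,\qquad\delta=\eta^4/12,\qquad\gamma=\delta/5.$$
Form $K+1$ independent pilots $S^{(0)},\dots,S^{(K)}$, each from $m+1=\lfloor\eta n/(K+2)\rfloor$ observations. For large $n/b$, the remaining $n'$ observations satisfy $n'-1\ge(1-\eta)n$. By Lemma 4, $\kappa\to1$ as $n/b\to\infty$.

*The estimator.* Start with $\mathbf G_0=\mathbf F$. At stage $k=0,\dots,K-1$, compute $\psi_{\mathbf G_k}(S^{(k)})$ and its weights $\hat w_j^{(k)}$. Define the convex function
$$\hat g_k(\theta')=\sum_j\hat w_j^{(k)}\phi\big(\Sigma_j(\theta')\mid S_j^{(k)}\big).$$
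Call the stage successful if all earlier stages were successful, $\sum_j\hat w_j^{(k)}\le5$, and some $\theta^\circ\in\mathbf F$ has $\hat g_i(\theta^\circ)<\delta$ for all $i\le k$. In that case set
$$\mathbf G_{k+1}=\{\theta'\in\mathbf F:\hat g_i(\theta')<2\delta\text{ for all }i\le k\}.$$
Otherwise set $\mathbf G_{k+1}=\mathbf G_k$. Finally, apply (2.7) to the remaining observations, with class $\mathbf G_K$ and kernel $\psi_{\mathbf G_K}(S^{(K)})$.

The constraints are strict and depend continuously on the weights and pilots. So the bias functions are jointly lower semicontinuous in these quantities and $\psi$, and the construction is measurable.

*A bound valid for every outcome.* After a successful stage, $\hat g_i\le5$ on $\mathbf F$ for all $i\le k$. Convexity then shows that $\mathbf G_{k+1}$ contains $(1-\gamma)\theta^\circ+\gamma\mathbf F$. Consequently $B_{\mathbf F}\le B_{\mathbf G_K}/\gamma$, whatever the data.

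Let $\theta$ be the true parameter, let $\Sigma=\Sigma(\theta)$, and put $v_k=V_{\mathbf G_k}(\Sigma)$. By (2.9),
$$4\ge v_0\ge v_1\ge\dots\ge v_K.$$
Condition on the first $K$ pilots and apply Lemma 5 to the last. By the bias bounds following (2.7), the conditional risk is at most
$$\frac{\kappa^3v_K}{1-\eta}\quad\text{if }\theta\in\mathbf G_K,\qquad\text{and at most}\quad\frac{16\kappa^3}{\gamma^2}\quad\text{in every case}.\tag{A.2}$$

*The good event.* Let $w_j^{(k)}$ and $\Xi_k$ be the quantities of Lemma A.1 for $\mathbf G_k$ and $S^{(k)}$. Let $\mathcal E$ be the event that $\Xi_k<\delta$ for all $k<K$. Applying that lemma conditionally at each stage gives
$$P(\mathcal E^c)\le60K\sqrt{\kappa-1}/\delta\longrightarrow0.\tag{A.3}$$
Put
$$g_k(\theta')=\sum_jw_j^{(k)}\phi(\Sigma_j(\theta')\mid\Sigma_j).$$
Then $g_k(\theta)=0$, and (A.1) gives $|\hat g_k-g_k|\le\Xi_k$ throughout $\mathbf F$. Also, $\sum_j\hat w_j^{(k)}\le4+\Xi_k$. Thus on $\mathcal E$ every stage succeeds, with $\theta^\circ=\theta$, and
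$$\theta\in\mathbf G_K,\qquad g_k<3\delta\ \text{ on }\mathbf G_{k+1}.\tag{A.4}$$

*The difficulty of the reduced class.* We claim that, on $\mathcal E$,
$$v_K\le\frac{1+\eta}{(1-\eta)^2}.\tag{A.5}$$
We may assume that $v_K>1$. There is a $k<K$ with $v_k-v_{k+1}\le4/K$. Take any pair $\theta_0,\theta_1\in\mathbf G_{k+1}$ such that
$$\frac{(\Delta T)^2}{L^2}\ge v_{k+1}-\frac1K,\qquad\text{where }h=\Delta f,\quad L^2=4+n|h|_\Sigma^2.$$
By (2.8), it is enough to bound $(\Delta T)^2/L^2$ by the right side of (A.5) for all such pairs.

Let $\psi^*=\psi_{\mathbf G_k}(\Sigma)$ and $w_j=w_j^{(k)}$. Consider the Euclidean unit vectors
$$x=L^{-1}\big(2,\ (\sqrt n\,|h_j|_{\Sigma_j})_j\big),\qquad y=v_k^{-1/2}\big(B_{\mathbf G_k}(\psi^*),\ (\sqrt{w_j})_j\big).$$
Since the pair lies in $\mathbf G_k$,
$$|\Delta T|\le2B_{\mathbf G_k}(\psi^*)+\sum_j\|\psi_j^*\|_{\Sigma_j}|h_j|_{\Sigma_j}=L\sqrt{v_k}\;x'y.$$
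But $(\Delta T)^2/L^2\ge v_k-5/K\ge v_k(1-5/K)$. Hence $x'y\ge1-5/K$ and $|x-y|^2\le10/K$.

Let $\bar\Sigma$ be the covariance at the midpoint of the pair. Let $\mathcal I$ be the set of blocks with $\phi(\bar\Sigma_j\mid\Sigma_j)>\eta$. The midpoint belongs to $\mathbf G_{k+1}$, so (A.4) gives $\sum_{j\in\mathcal I}w_j\le3\delta/\eta=\eta^3/4$. Therefore
$$\sum_{j\in\mathcal I}x_j^2\le2\sum_{j\in\mathcal I}y_j^2+\frac{20}K\le\eta^3.\tag{A.6}$$

Now replace each endpoint $\theta_i$ by $(1-\eta)\theta_i+\eta\theta$. The new differences are $(1-\eta)\Delta T$ and $\tilde h=(1-\eta)h$. The new midpoint covariance $\tilde\Sigma$ satisfies $\tilde\Sigma_j\succeq(1-\eta)\Sigma_j$ for $j\notin\mathcal I$, and $\tilde\Sigma_j\succeq\eta\Sigma_j$ for every $j$. By (2.1) and (A.6),
$$4+n|\tilde h|^2_{\tilde\Sigma}\le L^2\Big(1+\eta^{-2}\sum_{j\in\mathcal I}x_j^2\Big)\le(1+\eta)L^2.$$
The new segment lies in $\mathbf F$, and $\Omega(n)=1$. So (2.4) gives $(1-\eta)^2(\Delta T)^2\le(1+\eta)L^2$. This proves (A.5).

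Combining (A.2)–(A.5), the risk at every $\theta$ is at most
$$\kappa^3\,\frac{1+\eta}{(1-\eta)^3}+\frac{960K\kappa^3\sqrt{\kappa-1}}{\gamma^2\delta}.$$
This expression depends on the problem only through $\kappa$. Let $n/b\to\infty$, and then let $\eta\to0$. □

## APPENDIX B

**Lower bounds.** We use one elementary inequality twice. Suppose that two distributions of the data, possibly mixtures, have densities $p_0,p_1$ and correspond to values of $T$ differing by $\Delta T$. Under equal prior weights, the Bayes risk is
$$\frac{(\Delta T)^2}4\int\frac{2p_0p_1}{p_0+p_1}\ \ge\ \frac{(\Delta T)^2}4\Big(\int\sqrt{p_0p_1}\Big)^2,\tag{B.1}$$
by the Cauchy–Schwarz inequality.

B.1. *Proof of Theorem 2.* If $D\le1/(2\sqrt n)$, then (2.6) gives
$$\rho^{2n}\ge(1-1/(2n))^{n/2}\ge2^{-1/2}.$$
By (B.1) and (2.3),
$$R(n)\ge\frac{\omega^2(n^{-1/2})}{16\sqrt2}\ge\frac{\Omega(n)}6.$$

For the second assertion, take any sequence of problems with $n\to\infty$ and $0<\Omega(n)<\infty$. Fix $K>2$. By (2.4), there are segments with $nD^2\le K^2$ and
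$$\frac{(\Delta T)^2}{4(1+nD^2)}\ge(1-2K^{-2})\,\Omega(n).$$
Pass to a subsequence on which $\sqrt nD\to\nu$. In the coordinates (2.5), $\max_i|u_i|=O(n^{-1/2})$. Under $s=0$, the observations are independent standard normal variables $\xi_{ki}$, $k\le n$. The log likelihood ratio at $s$ is
$$\sum_{k,i}\left[\frac{s\{z_i\xi_{ki}+u_i(\xi_{ki}^2-1)/2\}}{1+su_i}+\frac{su_i-s^2z_i^2}{2(1+su_i)}-\frac12\log(1+su_i)\right].$$
This equals $sW_n-s^2\nu^2/2+o_P(1)$, where
$$W_n=\sum_{k,i}\{z_i\xi_{ki}+u_i(\xi^2_{ki}-1)/2\}.$$
Indeed, the remainder has mean $o(1)$ and variance $O(nD^2\max_iu_i^2)$.

The variable $W_n$ is a sum of $n$ independent, identically distributed terms with mean zero, variance $D^2$ and fourth moment $O(D^4)$. Hence $W_n$ converges in law to $N(0,\nu^2)$. The experiments therefore converge weakly to $\{N(s\nu,1):|s|\le1\}$.

In the limit experiment, the minimax affine risk for $s$ is $1/(1+\nu^2)$. The minimax risk is at least $4/5$ of this [Donoho, Liu and MacGibbon (1990)]. By the asymptotic minimax theorem [Le Cam (1986), Chapter 7], the minimax risk of a weak limit bounds the lower limit of the minimax risks. On our segments, $T$ is affine in $s$ with slope $\Delta T/2$. Thus, along the subsequence,
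$$\liminf R(n)/\Omega(n)\ge\tfrac45(1-2K^{-2}).$$
The sequence of problems and $K$ were arbitrary. □

B.2. *Proof of Theorem 10.* Put $q=2n$, $k=100q\le p$ and $\ell=p/k\ge1$. In (5.1), let $M$ be $\ell$ times a uniformly distributed orthogonal projection of rank $k$. Then $\operatorname{tr}M=p$.

Arrange the two halves of the $n$ observations as the columns of a $p\times q$ matrix, and let $U$ be its Gram matrix. For each $t$, the mixture law of the data is invariant under orthogonal transformations on the left. So $U$ is sufficient for $t$, and its law can be computed with any fixed projection. This gives
$$U=A_t^{1/2}WA_t^{1/2}+N_t,\qquad N_t=B_t^{1/2}W_0B_t^{1/2}.$$
Here $B_t=\operatorname{diag}((1+t)I_n,(1-t)I_n)$ and $A_t=\ell I_q+B_t$. The matrices $W$ and $W_0$ are independent standard $q\times q$ Wishart matrices, with $k$ and $p-k$ degrees of freedom.

We bound the Fisher information $I(t)$ in the more informative observation $(U,W_0)$. Given $W_0$, the score is the sum of a term due to $A_t$ and a term due to $N_t$. The first is a Wishart scale score. Its second moment is $\frac k2\operatorname{tr}A_t^{-2}\le kq/2$.

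The second term is the directional derivative $-\partial_Y\log\pi(W)$, where
$$Y=A_t^{-1/2}\dot N_tA_t^{-1/2},\qquad\pi(W)\propto(\det W)^\alpha e^{-\operatorname{tr}W/2}\,1\{W\succ0\},$$
and $\alpha=(k-q-1)/2$. Since $\alpha>2$, the density $\pi$ is twice continuously differentiable on the space of symmetric matrices, with integrable derivatives. Integration by parts and Lemma 4 give, conditionally on $W_0$,
$$E(\partial_Y\log\pi)^2=\alpha E\operatorname{tr}(W^{-1}YW^{-1}Y)\le\frac k2\,E\|W^{-1}\|^2_{\rm op}\,\|Y\|_F^2\le\frac Ck\|Y\|_F^2.$$

For $|t|\le1/2$, each entry of $\dot N_t$ is at most the corresponding entry of $W_0$ in absolute value. Hence $\|Y\|_F\le\|W_0\|_F/\ell$. Moreover,
$$E\|W_0\|_F^2=q(p-k)(p-k+q+1)\le qp^2.$$
Combining these bounds,
$$I(t)\le kq+\frac{Cqp^2}{k\ell^2}\le Ckq\le Cn^2.$$

The square root of the conditional density of $U$ is continuously differentiable in $t$. So the Hellinger distance between the laws of $(U,W_0)$ at $t=0$ and $t=\tau$ is at most
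$$\frac12\int_0^\tau I(t)^{1/2}\,dt\le Cn\tau.$$
The same bound holds for $U$, and hence for the two mixture laws of the data. For $\tau=c/n$ with $c$ small, their affinity is at least $1/2$. Then (B.1) gives $R(n)\ge\tau^2/16$. The comparison with $\Omega(n)$ follows from (5.2). □
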